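# Exceptional sets of least dimension for a robust modified Newton's method applied to polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust modified Newton's method replaces $F'(x_n)$ by $F'(x_n)+\alpha_nF(x_n)$. We determine the least Hausdorff dimension of its exceptional set when one sequence $\{\alpha_n\}$ must serve all polynomials and convergence to simple zeros must be quadratic. Every bounded sequence fails on an open set for some cubic. On the real line, explicit sequences of arbitrarily slow growth succeed, outside a set of dimension zero, for every nonconstant real polynomial with a real zero. No sequence makes this set always countable. In the complex plane, one sequence succeeds, outside a set of dimension at most one, for every nonconstant polynomial with simple zeros. No sequence achieves a smaller bound.

*2020 Mathematics Subject Classification:* 65H04, 65H05, 37F10, 28A78.

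*Key words and phrases:* Newton's method, modified Newton's method, convergence domain, global convergence, Hausdorff dimension.

## 1. Introduction

Let $F$ be a differentiable function of one real or complex variable. A solution $x^*$ of

$$F(x)=0\tag{1.1}$$

is usually approximated by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n).\tag{1.2}$$

To cope with points where $F'$ vanishes, Wang and Wu [12] studied the following variant.

**ALGORITHM 1.1.**
$$x_{n+1}=x_n-\big(F'(x_n)+\alpha_nF(x_n)\big)^{-1}F(x_n).$$

We use it as stated in [1], with no sign imposed on $\alpha_n$, and we put $x_{n+1}=x_n$ if $F(x_n)=0$. Argyros and George [1] assume that

$$|\alpha_n|\le\alpha<\infty.\tag{1.3}$$

They use center-Lipschitz and restricted Lipschitz constants to enlarge the convergence domain and to widen the choice of $\{\alpha_n\}$. Their criteria still require $F'(x_0)\ne0$ and a small first Newton step.

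Here we ask how far a choice of $\{\alpha_n\}$, made once and for all, can enlarge the domain. We say that $x_n\to x^*$ *quadratically* if, for some $0<\theta<1$ and all large $n$,

$$|x_{n+1}-x^*|\le\theta^{2^n}|x_n-x^*|.\tag{1.4}$$

A starting point is *good* if the iterates are well defined and converge to a zero, quadratically when that zero is simple. The other starting points form the *exceptional set* $E(F)$. We prove the following.

* Under (1.3), $E(F)$ has interior points for some real cubic with simple zeros (Example 3.2).
* On the real line, the sequence $\alpha_0=1$, $\alpha_n=(-2)^{\lfloor\log_{10}n\rfloor}$ gives $\dim E(F)=0$ for every nonconstant real polynomial with a real zero. So do sequences of arbitrarily slow growth (Theorem 2.3). For one quartic, $E(F)$ is uncountable for every real sequence (Example 3.3).
* In the plane, one sequence with $|\alpha_n|\le n!$ gives $\dim E(F)=1$ for every polynomial of degree at least two with simple zeros (Theorem 2.8). For every sequence, $E(F)$ has positive length for some such polynomial (Example 3.5).

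Barna [2] proved that (1.2) converges almost everywhere on the line if all zeros of the polynomial are real. This fails when nonreal zeros are allowed [10]. In the plane, McMullen [7] showed that no stationary rational iteration is generally convergent in degree four or more. The use of nonstationary iterations to obtain global convergence goes back to Wasilkowski [13].

The closest result known to us is Sumi's [11]. For each complex polynomial, Newton's method with suitable random relaxation parameters almost surely converges outside a set of zero area. There the rate is linear, and the excluded set of sequences may depend on the polynomial. One-dimensional exceptional sets or basin boundaries are known for methods that use non-holomorphic operations and tests [3, 6]. In our results each step is a rational expression in $x_n$, $F(x_n)$ and $F'(x_n)$ that is fixed in advance.

Two known ideas enter the proofs. For constant $\alpha\neq0$, Algorithm 1.1 is Newton's method for $e^{\alpha x}F(x)$, which for polynomial $F$ resembles a translation near infinity [4]. Also, the basins of (1.2) reach infinity along wide channels [5].

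Section 2 gives the convergence theorems. Section 3 gives examples, including those that establish optimality.

## 2. Global convergence

We first recall a classical fact.

**THEOREM 2.1** ([8, Lemma 4.6 and Corollary 4.12]). *For a rational map of degree at least two, every repelling fixed point lies on the boundary of the basin of every attracting fixed point.*

In this section $F$ is analytic, with a finite nonempty zero set $Z$. Put $g=F'/F$ and $\Delta(x)=\operatorname{dist}(x,Z)$. Algorithm 1.1 reads $x_{n+1}=T_{\alpha_n}(x_n)$, where

$$T_\alpha(x)=x-\frac1{g(x)+\alpha},\qquad T_\alpha'(x)=1+g'(x)\,(T_\alpha(x)-x)^2.\tag{2.1}$$

Near a zero $r$ of multiplicity $m$, write $g(x)=m/(x-r)+b(x)$ with $b$ analytic. Then

$$T_\alpha(x)-r=(x-r)\,\frac{m-1+u}{m+u},\qquad u=(\alpha+b(x))(x-r).\tag{2.2}$$

For $s>0$, let $H_s(S)$ be the infimum of $\sum(\operatorname{diam}S_i)^s$ over countable covers of $S$. It is countably subadditive, and an $L$-Lipschitz map multiplies it by at most $L^s$. The Hausdorff dimension $\dim S$ is the infimum of those $s$ with $H_s(S)=0$.

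A nonconstant $T_\alpha$ is locally bi-Lipschitz off a countable set. Hence preimages of $H_s$-null sets are $H_s$-null, and the algorithm breaks down for only countably many $x_0$. A constant $T_\alpha$ sends every point to a zero, and we disregard this trivial case.

Let $1\le A_0\le A_1\le\cdots$ satisfy $\sum2^{-n}\log A_n<\infty$, and define $\rho_n=\prod_{i\ge0}A_{n+i}^{-2^{-i-1}}$. Then

$$\rho_{n+1}=A_n\rho_n^2,\qquad A_n\rho_n\le1,\qquad 2^{-n}\log\rho_n\to0.\tag{2.3}$$

The arithmetic–geometric mean inequality gives $\prod_{i\ge0}(n+1+i)^{2^{-i-1}}\le n+2$. Thus $\rho_n\ge1/(n+2)$ if $A_n=n+1$, and $n!\,\rho_n\ge1/(n+2)$ if $A_n=n!$.

**LEMMA 2.2.** *Suppose that $|\alpha_i|\le A_i$ for all $i$, and that $|b(x)|\le B$ for $|x-r|\le\kappa$, where $0<\kappa\le1/(4+4B)$. Suppose that for some $n$,*

$$|x_n-r|<\kappa\rho_n.\tag{2.4}$$

*If $m=1$, then (2.4) persists and the iterates converge to $r$ quadratically. If $m>1$, all data are real, $A_i=i+1$ and $n\ge m$, then (2.4) persists and the iterates converge to $r$.*

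*Proof.* Put $t_n=|x_n-r|/(\kappa\rho_n)<1$. In (2.2) we have $|u|\le A_n\rho_nt_n/4\le t_n/4$. If $m=1$, then $|x_{n+1}-r|\le2|u|\,|x_n-r|$. Hence $t_{n+1}\le t_n^2/2$, and (1.4) follows. If $m>1$, the error is multiplied by a positive factor that is at most $1-1/(m+1)\le(n+1)/(n+2)\le\rho_{n+1}/\rho_n$. ∎

We call an orbit *trapped* once this lemma applies to it. Being trapped is an open condition.

**THEOREM 2.3.** *Let $n_0=0$, $n_1\ge10$ and $n_{k+1}\ge10n_k$ be integers, and put*

$$\alpha_n=(-2)^k\qquad\text{for }n_k\le n<n_{k+1}.\tag{2.5}$$

*Let $F:\mathbb R\to\mathbb R$ be real analytic, with a finite nonempty zero set and with $(F'/F)'(x)=O(x^{-2})$ as $|x|\to\infty$. Then $E(F)\subset\mathbb R$ is contained in a closed set of Hausdorff dimension zero.*

*Proof.* We use Lemma 2.2 with $A_n=n+1$. An orbit, started at any time, is *bad* if it is defined forever and is never trapped. Fix $0<s<1$. It suffices to show that the starting points of bad orbits form an $H_s$-null set. Below, $k$ is large, $o(1)$ refers to $k\to\infty$, and $c,C>0$ depend only on $F$ and $s$.

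*Block $k$* consists of the times $n_k\le n<n_{k+1}$. Put $N_k=n_{k+1}-n_k$ and $\ell_k=2^{-k}N_k$. Then

$$N_k\ge0.9\,n_{k+1}\ge9\cdot10^k,\qquad \ell_{k+1}\ge4.5\,\ell_k.$$

Let $r_1<\dots<r_p$ be the zeros, with multiplicities $m_j$. Fix $\delta\in(0,1)$ smaller than a third of every gap between them. The hypotheses give $|g|\le C(1+1/\Delta)$ and $|g'|\le C/\Delta^2$.

*Step 1: one block.* Put $a=2^k$ and let $T$ be the map used in block $k$. We describe even $k$. Odd blocks are mirror images, obtained by passing to $F(-x)$.

Call $x$ *regular* if $\Delta(x)\ge M/a$. We choose the constant $M$ so large that, at regular points,

$$|g|\le a/20,\qquad |T'-1|\le C(a\Delta)^{-2}\le1/2.$$

A regular point moves to the left by an amount between $0.95/a$ and $1.06/a$.

Near a zero $r$ of multiplicity $m$, use the coordinate $v=a(x-r)$. By (2.2), $T$ sends $v$ to $(1+o(1))\tau(u)$, where $u=(1+o(1))v$ and

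$$\tau(u)=\frac{u(m-1+u)}{m+u},\qquad \tau'(u)=1-\frac m{(m+u)^2}.$$

In this coordinate $T\to\tau$ and $T'\to\tau'$ uniformly on compact subsets of $\mathbb C$, in the spherical metric. We note that

$$\tau\le-(\sqrt m+1)^2\ \text{ on }(-\infty,-m),\qquad \tau\ge1-m\ \text{ on }(-m,\infty),\qquad \tau\le0\ \text{ on }[1-m,0].\tag{2.6}$$

Let $V_k=\{x:|g(x)+a|\le1/\delta\}$. This is the set where the step is undefined or has length at least $\delta$. It consists of $p$ intervals, the $j$th located at $v=-m_j+o(1)$ near $r_j$.

A pole of $T$ divides each of these intervals in two. On each half, $|T(x)-x|$ is monotone and at least $c(1+\Delta(T(x)))$, and (2.1) gives $|T'(x)|\ge ca^2|T(x)-x|^2$. Hence, for every nonempty $S\subset\mathbb R$,

$$H_s(V_k\cap T^{-1}S)\le\varepsilon_k\,(1+\inf\nolimits_S\Delta)^{-2s}H_s(S),\qquad\varepsilon_k=C4^{-ks}.\tag{2.7}$$

Let $I_0,\dots,I_p$ be the components of $\mathbb R\setminus V_k$, from left to right, so that $r_j\in I_j$. On them, steps are shorter than $\delta$, and $g+a$ changes sign only at the zeros. Since $a+b>0$ near each zero, we have:

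* points of $I_0$ move left;
* a point $x\in I_j$ with $x<r_j$ moves right by at least $(r_j-x)/m_j$;
* a point $x\in I_j$ with $x>r_j$ moves left by less than $x-r_j$ and by at least $c\min\{1/a,\,x-r_j\}$.

In particular $T(I_j)\subset I_j$ for all $j$. Moreover, a step from outside $V_k$ increases $\max\{\Delta,2\}$ by at most $1.06/a$.

*Step 2: two trapping criteria.*

(A) *If $n_k\le n\le n_k+N_k/2$, $x_n\in I_j$ with $j\ge1$, and $\Delta(x_n)\le\ell_k/3$, then the orbit becomes trapped.*

Indeed, by Step 1 it comes within $\kappa/(n_{k+1}+2)$ of $r_j$ after at most $(\ell_k/3+C)a/0.95$ steps from regular points and $C\log n_{k+1}$ other steps. The total is less than $N_k/2$.

(B) *If $x_{n_k}\notin V_k$ and $\Delta(x_{n_k})\le\ell_k/3$, then the orbit becomes trapped.*

By (A) we may assume $x_{n_k}\in I_0$. Then $x_{n_{k+1}}<r_1$ and $\Delta(x_{n_{k+1}})\le(1/3+1.06)\ell_k<\ell_{k+1}/3$. The mirror image of (A) now applies in block $k+1$.

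*Step 3: bad orbits return to the sets $V_l$.* Consider a bad orbit at a time $n\in(n_k,n_{k+1}]$ such that $x_n\notin V_k$ or $n=n_{k+1}$. Suppose that $l>k$ and $x_{n_i}\notin V_i$ for $k<i\le l$. Then (B) and Step 1 give

$$\max\{\Delta(x_n),2\}\ge\frac{\ell_l}3-1.06\sum_{i<l}\ell_i\ge0.03\,\ell_l.$$

This cannot hold for all $l$. Hence there is a least $l\ge k$ with $x_{n_{l+1}}\in V_{l+1}$. Let $X_{n,l}$ be the set of points $x_n$ that lead to this value of $l$.

Call $(n,l)$ *short* if $l=k$ and $n>n_k+N_k/2$, and *long* otherwise. In the coordinates of block $k$, the components of $V_{k+1}$ lie at $v=m_j/2+o(1)$, so they miss $I_0$. The last display (if $l>k$) and (A) (if $l=k$) therefore show that

$$\Delta\ge0.03\,\ell_l\quad\text{on }X_{n,l}\text{ for every long pair.}\tag{2.8}$$

*Step 4: the size of $X_{n,l}$.* Let $E_i$ be the set of points of $V_i$ whose orbit started at time $n_i$ is bad. Put $h_k=\sup_{i\ge k}H_s(E_i)\le1$. We claim that

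$$H_s(X_{n,l})\le Ch_{k+1}\ \text{ for long pairs},\qquad H_s(X_{n,k})\le Ch_{k+1}^{1/2}\ \text{ for short pairs}.\tag{2.9}$$

For $j\ge1$ let

$$G_j=\Big[r_j+\frac{m_j}{4a},\ r_{j+1}-\frac{m_{j+1}+2\sqrt{m_{j+1}}}a\Big],$$

where $G_p$ extends to $+\infty$. The formula for $\tau'$ shows that $T'\ge1/4$ on $G_j$.

A piece of orbit in $G_j$, within one block, is monotone with steps at least $c/a$. So it contains boundedly many points that are not regular, and $\sum(a\Delta(x_i))^{-2}\le C$ along it. The product of the derivatives along the piece is thus at least $c$. For a piece in $[r_p+1,\infty)$, in a block of either parity, the sum is at most $C/a$ and the product is at least $\exp(-C/a)$.

Let $(n,l)$ be long. By (2.8) and symmetry, it suffices to treat points $x_n>r_p+1$. The orbit stays to the right of $r_p$ and is monotone in each block. By (B), it stays in $[r_p+1,\infty)$ before block $l$. In block $l$ it decreases to $V_{l+1}$, so it stays in the interval $G_p$ of that block.

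Each map is increasing on the interval just assigned to it. Hence the points whose orbits obey these constraints form an interval. On it, the map $x_n\mapsto x_{n_{l+1}}$ has derivative at least $c\prod_i\exp(-C2^{-i})$, a positive constant. Since this map sends $X_{n,l}$ into $E_{l+1}$, the first estimate follows.

Let $(n,k)$ be short. The case $n=n_{k+1}$ is immediate, so let $n<n_{k+1}$ and $x_n\in I_j$. By the first two inequalities in (2.6), $T(I_j)$ has no point to the right of $G_j$, and lies in $\{v\ge1-m_j-o(1)\}$ in the coordinate at $r_j$. By the third inequality and Step 1, a point of $T(I_j)$ with $v<m_j/4$ keeps $v<m_j/4$ throughout the block. Our orbit ends at $v=m_j/2+o(1)$. Therefore $x_{n+1},\dots,x_{n_{k+1}}\in G_j$, and as before $H_s(T(X_{n,k}))\le Ch_{k+1}$.

It remains to undo the first step. The two zeros of $\tau'$ are simple. So for $0<t\le1$, after deleting $2p$ intervals of length $2t$ from $\mathbb R\setminus V_k$, we have $|T'|\ge ct$ on the at most $3p+1$ remaining intervals. Hence

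$$H_s(X_{n,k})\le Ct^s+Ct^{-s}h_{k+1}.$$

Taking the infimum over $t$ proves (2.9).

*Step 5: summation.* A point of $E_k$ makes $q$ steps from $V_k$, where $1\le q\le N_k$, and then lies in some $X_{n_k+q,\,l}$. By (2.7)–(2.9),

$$H_s(E_k)\le Ch_{k+1}\sum_{q\ge1}\varepsilon_k^q\sum_{l\ge k}\ell_l^{-2s}+Ch_{k+1}^{1/2}\sum_{q>N_k/2}\varepsilon_k^q\le\tfrac12h_{k+1}+2^{-N_k-1}h_{k+1}^{1/2}.$$

The last expression is nonincreasing in $k$, so it also bounds $h_k$. Since $h_{k+1}\le h_k$, we get $h_k\le2^{-N_k}h_{k+1}^{1/2}$. Iterating gives $h_k\le2^{-N_{k+i}/2^i}$ for every $i$, and so $h_k=0$.

By Step 3, every bad orbit lies in $E_i$ at time $n_i$ for some $i>k$. Thus the starting points of bad orbits lie in countably many preimages of $H_s$-null sets. ∎

**REMARK 2.4.** (a) The theorem covers every nonconstant real polynomial with a real zero, whatever its nonreal zeros and multiplicities. It also covers functions such as $\arctan x$.

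(b) The choice $n_k=10^k$ for $k\ge1$ gives the sequence in the introduction. Given any $1\le B_n\uparrow\infty$, larger $n_k$ give $|\alpha_n|\le B_n$. So any unbounded relaxation of (1.3) suffices.

We turn to the complex plane. Let $\mathcal P_d$ be the space of monic polynomials of degree $d\ge2$ with simple zeros, and let $U(x,\rho)$ denote an open disc. We begin with the lower bound.

**LEMMA 2.5.** *If $\sum2^{-n}\log(1+|\alpha_n|)<\infty$ and $F\in\mathcal P_d$, then $E(F)$ is closed and $H_1(E(F))>0$.*

*Proof.* Apply Lemma 2.2 with $A_n=\prod_{i\le n}(1+|\alpha_i|)$. By (2.3), an orbit satisfying (1.4) becomes trapped. So the good points form $d$ disjoint open sets, one containing each zero. Every segment joining small discs about two different zeros must then meet $E(F)$. Hence some orthogonal projection of $E(F)$ contains an interval. ∎

The next lemma is a weak form of the channel structure described in [5].

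**LEMMA 2.6.** *Let $F_0\in\mathcal P_d$ and $\lambda=d/(d-1)$. There are a compact neighborhood $K\subset\mathcal P_d$ of $F_0$, a point $y\ne0$ and $\sigma>0$ such that, for all large $j$ and all $F\in K$, method (1.2) converges to a zero from every point of $U(\lambda^jy,\lambda^j\sigma)$.*

*Proof.* Let $\mathcal N_F$ be the Newton map. Uniformly for $F$ near $F_0$, we have $\mathcal N_F(x)=x/\lambda+O(1)$ and $\mathcal N_F'(x)\to1/\lambda$ as $x\to\infty$.

For large $|w|$ and $0\le i\le j$, the iterates $\mathcal N_F^{\,i}(\lambda^jw)$ and $\mathcal N_F^{\,i+1}(\lambda^{j+1}w)$ both equal $\lambda^{j-i}w+O(1)$. Their distance decreases geometrically in $i$. Thus $f_F(w)=\lim_j\mathcal N_F^{\,j}(\lambda^jw)$ exists uniformly in $(F,w)$, and $f_F(w)=w+O(1)$. In particular, $f_{F_0}$ takes every value of large modulus.

Infinity is a repelling fixed point of $\mathcal N_{F_0}$, so by Theorem 2.1 the basin of a zero is unbounded. Choose $y$ with $f_{F_0}(y)$ in this basin. Convergence of (1.2) to a simple zero is an open condition on the polynomial and the starting point. So it holds for $(F,\mathcal N_F^{\,j}(\lambda^jw))$ when $(F,w)$ is near $(F_0,y)$ and $j$ is large. ∎

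From now on we use Lemma 2.2 with $A_n=n!$. For a compact $K\subset\mathcal P_d$, we fix one $\kappa$ that serves all zeros of all $F\in K$.

**LEMMA 2.7.** *Let $K\subset\mathcal P_d$ be compact and $|\omega|=1$. Suppose that $|\alpha_n|\le n!$ for all $n$, and $\alpha_n=n!$ for $n\ge\nu$. Then there is an open set $\Omega\subset K\times\mathbb C$ such that:*

(i) *on $\Omega$, the iterates converge locally uniformly to a limit that lies on none of the lines $r+\omega\mathbb R$ with $F(r)=0$;*

(ii) *for each $F\in K$, the points $x_0$ that are never trapped and satisfy $(F,x_0)\notin\Omega$ form a set of dimension at most one.*

*Proof.* Here $|g|\le d/\Delta$ and $|g'|\le d/\Delta^2$. Call $(F,x_0)$ *frozen* if $\Delta(x_n)>4d/n!$ for some $n\ge\max\{\nu,7\}$. This is an open condition. For such $n$ and all $i\ge n$, induction gives

$$|x_{i+1}-x_i|\le\frac4{3\,i!},\qquad\Delta(x_i)\ge\frac{3d}{n!},\qquad|T_{\alpha_i}'(x_i)-1|\le\frac{16}{81d}\Big(\frac{n!}{i!}\Big)^2.$$

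So the iterates converge locally uniformly to a limit $\Psi(F,x_0)$, holomorphic in $x_0$. Its derivative is a nonzero multiple of $\partial x_n/\partial x_0$. For fixed $F$, it therefore vanishes at only countably many points, and the preimage of a line under $\Psi$ has dimension at most one. Let $\Omega$ consist of the frozen pairs whose limit avoids the lines in (i).

Fix $F$. It remains to treat orbits that are defined forever but are neither trapped nor frozen. For all large $n$ they lie in

$$R_n=\{x:\kappa\rho_n\le\Delta(x)\le4d/n!\}.$$

This is a union of $d$ annuli whose ratio of radii is $O(n)$. For $S\subset R_n$ put $\|S\|=\operatorname{diam}S/\inf_S\Delta$. Fix $s>1$ and $\gamma>1/2$ with $2\gamma^s<1$, and write $T=T_{n!}$.

*Claim.* If $t>0$ is small, $n$ is large, $S\subset R_{n+1}$ and $\|S\|\le t$, then $R_n\cap T^{-1}S$ is a union of at most two sets with $\|\cdot\|\le\gamma\|S\|$ and at most $d-1$ sets with $\|\cdot\|\le o(1)\|S\|$.

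The set $S$ lies in the annulus about one zero $r$. First consider preimages $x\in R_n$ near $r$. By (2.2),

$$\frac{u^2}{1+u}=(n!+b(x))(T(x)-r)=O(1/n).$$

As $u$ is bounded, $x$ lies in the disc $U(r,Cn^{-1/2}/n!)$. On this disc,

$$T(x)-r=n!\,\psi(x)^2,\qquad\psi(x)=(x-r)\Big(\frac{1+b(x)/n!}{1+u}\Big)^{1/2},\qquad\psi'=1+o(1).$$

So $\psi$ changes distances, including distances to $r$, by factors $1+o(1)$. Each of the two branches of the square root on $(S-r)/n!$ multiplies the ratio of diameter to least modulus by at most $1/2+O(t)$. This gives the first two sets.

Next let $x,x'\in R_n$ be preimages near the same zero $r'\ne r$. The identity $g(x)+n!=1/(x-T(x))=O(1)$ gives $\Delta(x)\sim1/n!$. Subtracting the same identity for $x'$, we get

$$c\,(n!)^2|x-x'|\le|g(x)-g(x')|\le C\big(|x-x'|+|T(x)-T(x')|\big).$$

So the preimage near $r'$ has $\|\cdot\|\le C\operatorname{diam}S/n!$. This proves the claim.

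Cover $R_n$ by $O(n)$ subsets with $\|S\|\le t$, and pull them back to a fixed large time $n'$. By the claim, each step multiplies $\sum\|S\|^s$ by at most a fixed $\vartheta<1$. Since $\operatorname{diam}S\le\|S\|$, the points at time $n'$ whose orbits stay in the sets $R_i$ form a set with $H_s\le Cn\vartheta^{n-n'}$. This tends to zero as $n\to\infty$. Taking preimages and letting $s\downarrow1$ proves (ii). ∎

**THEOREM 2.8.** *There is a complex sequence with $|\alpha_n|\le n!$ such that, for every polynomial $F$ of degree at least two with simple zeros, $E(F)\subset\mathbb C$ is closed and has Hausdorff dimension exactly one. For degree one, $E(F)$ is finite.*

*Proof.* We may assume that $F$ is monic. Cover $\bigcup_{d\ge2}\mathcal P_d$ by countably many neighborhoods from Lemma 2.6. List them as $K_1,K_2,\dots$, each occurring infinitely often. At stage $k$ we append finitely many parameters so that, for every $F\in K_k$,

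$$H_{1+1/k}\{x_0:|x_0|\le k,\ x_0\text{ is not yet trapped}\}<1/k.\tag{2.10}$$

Let $K=K_k$, take $y,\sigma,\lambda$ from Lemma 2.6, and put $\omega=y/|y|$. The stage has three parts.

*Factorial parameters.* Provisionally continue the sequence by $\alpha_n=n!$. Let $\Omega_0\subset K\times\mathbb C$ be the open set of pairs that become trapped, and let $\Omega$ be given by Lemma 2.7. These sets are disjoint.

For $F\in K$, cover the points $x_0$ with $(F,x_0)\notin\Omega_0\cup\Omega$ by an open set $O_F$ with $H_{1+1/k}(O_F)<1/k$. The product of $\overline{U(0,k)}\setminus O_F$ with a small compact neighborhood of $F$ in $K$ lies in $\Omega_0\cup\Omega$. Finitely many such neighborhoods cover $K$. Let $Q$ be the union of the corresponding products. To obtain (2.10), it suffices to trap all of $Q$.

Both $Q\cap\Omega_0$ and $Q\cap\Omega$ are compact. For all large $n$, the first is trapped by time $n$. On the second, $|x_n|\le R$ and $x_n$ has distance at least $2\delta$ from the lines $r+\omega\mathbb R$, with $R,\delta>0$ independent of $n$. We stop the factorial parameters at a large time $n$ and put $a=n!$.

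*Constant parameters.* Continue with the constant $-a\bar\omega$. Wherever $\Delta\ge\delta$, the step equals $\omega/a+O(a^{-2})$. Choose $L$ so that $\Delta\ge\delta$ on the half-plane $\operatorname{Re}(\bar\omega x)\ge L$ for all $F\in K$.

Reaching this half-plane takes $O(a)$ steps, during which the drift orthogonal to $\omega$ is $O(1/a)$. If $n$ was chosen large, this drift is less than $\delta$, so the estimate of the step remains valid. Thus all orbits from $Q\cap\Omega$ enter the half-plane, stay there and tend to infinity uniformly.

Since $g\to0$ at infinity, $x_{n+i}/i\to\omega/a$ uniformly on $Q\cap\Omega$. For large $j$ and $i=\lfloor a\lambda^j|y|\rfloor$, we therefore have $x_{n+i}\in U(\lambda^jy,\lambda^j\sigma)$ on all of $Q\cap\Omega$.

*Zero parameters.* From that time on, take the parameter $0$. By Lemma 2.6 these orbits converge quadratically, and by (2.3) they become trapped. By compactness, finitely many steps suffice, and we take at least one. This completes stage $k$.

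Trapped orbits remain trapped, because $|\alpha_n|\le n!$ throughout. Each $F\in\mathcal P_d$ lies in some $K$ that occurs infinitely often in the list. So (2.10) gives $H_s(E(F))=0$ for all $s>1$. Lemma 2.5 gives closedness and the lower bound. If $F$ has degree one, the first zero parameter sends every orbit defined up to that time to the solution. ∎

**REMARK 2.9.** Unlike (2.5), this sequence is obtained by compactness, and we claim no bound on the number of steps. We do not know whether $n!$ can be replaced by an exponential bound.

## 3. Examples

The first example illustrates Theorem 2.3. The others show the limits of any choice of parameters.

**EXAMPLE 3.1.** Let $F(x)=x^3-0.49$, which is treated in [1] with $x_0=1$. Here $r=0.49^{1/3}$ and, on $\mathbb R$,

$$|b(x)|=\frac{|2x+r|}{x^2+rx+r^2}\le\frac2{\sqrt3\,r}<\frac32.$$

Use (2.5) with $k\ge1$. The number $u$ in (2.2) is positive for all $x<r$ in odd blocks, and for all $x>r$ in even blocks. On these half-lines the iterates move monotonically towards $r$, and the singular point $0$ is no obstacle. By Theorem 2.3, the convergence is quadratic from all real starting points outside a set of dimension zero.

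**EXAMPLE 3.2** (bounded sequences fail on open sets). We rescale the classical example $f(x)=x^3-2x+2$ (cf. [10]). Its Newton map interchanges $0$ and $1$ and has derivative zero at $0$. So there are small disjoint discs $U_0\ni0$ and $U_1\ni1$ such that the closure of each is mapped into the other. By continuity, the same holds for $T_\beta$ whenever $|\beta|\le\beta_0$, for some $\beta_0>0$.

Given $\alpha$, let $\mu>\alpha/\beta_0$ and $F(x)=f(\mu x)$. The points $\mu x_n$ follow Algorithm 1.1 for $f$ with parameters $\alpha_n/\mu$. Hence every orbit starting in $\mu^{-1}U_0$ diverges under (1.3). This holds even if the real or complex parameters are chosen with full knowledge of $F$ and $x_0$.

**EXAMPLE 3.3** (the real exceptional set cannot be countable). We adapt the itinerary argument for Newton's method [2, 9]. Let $F(x)=(x^2-1)(x^2-4)$ and

$$J_1=[-2,-1],\qquad J_2=[-1,1],\qquad J_3=[1,2].$$

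For any real $\alpha$, the function $g+\alpha$ decreases from $+\infty$ to $-\infty$ inside $J_i$. The map $T_\alpha$ fixes the endpoints of $J_i$. It tends to $-\infty$ on the left of its pole and to $+\infty$ on the right. Thus, for $j\ne i$, some compact subinterval of $J_i$ is mapped continuously onto $J_j$.

Fix any real sequence $\{\alpha_n\}$. By nested intervals, every itinerary $(i_n)$ with $i_{n+1}\ne i_n$ is realized by an orbit with $x_n\in J_{i_n}$. Uncountably many itineraries contain both $1$ and $3$ infinitely often. Their orbits diverge and never hit an endpoint, so they have distinct starting points. Hence $E(F)$ is uncountable.

**EXAMPLE 3.4** (Lipschitz conditions cannot replace analyticity). Fix any real sequence. By Example 3.3, there is a point $y$ whose orbit for that quartic, started at time $1$, stays in $[-2,2]$ and diverges. Choose $F\in C^\infty(\mathbb R)$ that is

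* equal to the quartic on $[-3,3]$;
* equal to $(x-y)e^{-\alpha_0x}$ on $[4,5]$;
* positive for $|x|\ge3$ and equal to $1$ for $|x|\ge6$.

Then $F'$ is globally Lipschitz, and $F$ satisfies every hypothesis of Theorem 2.3 except analyticity. But $T_{\alpha_0}\equiv y$ on $[4,5]$, so $[4,5]\subset E(F)$.

**EXAMPLE 3.5** (dimension one cannot be lowered). Let $\{\alpha_n\}$ be any complex sequence. The discs $U(\pm\alpha_n,1/n)$, $n\ge1$, have finite total area. So there is $w\ne0$ with $|\alpha_n\pm w|\ge1/n$ for all large $n$. Put $r=1/(2w)$ and $F(x)=x^2-r^2$. We show that $H_1(E(F))>0$.

If $\sum2^{-n}\log(1+|\alpha_n|)<\infty$, this is Lemma 2.5. Suppose instead that the series diverges, and that some orbit converges quadratically to $r$ without reaching it. Put $e_n=|x_n-r|$. By (2.2) and (1.4), we have $u\to0$ along the orbit and $b(x_n)=w+o(1/n)$. Hence, for large $n$,

$$e_{n+1}\ge\tfrac12|\alpha_n+b(x_n)|\,e_n^2\ge\frac cn(1+|\alpha_n|)\,e_n^2.$$

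Take logarithms, divide by $2^{n+1}$ and sum. This gives $2^{-n}\log e_n\to+\infty$, which is impossible. The same argument applies at $-r$. So only the countably many starting points that reach a zero exactly are good, and again $H_1(E(F))>0$.

This last example uses the requirement (1.4). In Examples 3.2–3.4 the exceptional orbits do not converge at all.
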